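\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ELHI}{\mathcal{ELHI}_\bot}
\newcommand{\ELH}{\mathcal{ELH}^{dr}_\bot}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\abf}{\mathbf{a}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\dom}{\mathsf{dom}}

\begin{document}

\title{A Short Proof of the Tree Width Dichotomy for Ontology-Mediated Queries in $\ELHI$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ontology-mediated query (OMQ) pairs a database query with an ontology. Barcel\'o, Feier, Lutz, and Pieris classified the recursively enumerable classes of OMQs built from $\ELHI$-ontologies and unions of conjunctive queries. Evaluation is fixed-parameter tractable if the members of the class are equivalent to OMQs of bounded tree width, and it is W[1]-hard otherwise. We give a short proof of this theorem that treats arbitrary schemas, unions, and answer variables at once. The lower bound turns an OMQ and a database into a decidable, homomorphism-closed property of colored graphs, and takes a largest minimal graph with that property. The same tools yield the companion characterization of polynomial time evaluation for $\ELH$ over the full schema, assuming FPT $\neq$ W[1].
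\end{abstract}

\section{Introduction}

An ontology-mediated query (OMQ) asks for the answers to a database query that follow logically from the data and an ontology. The ontology is often written in a description logic (DL) \cite{BHLS}, and the query is usually a conjunctive query (CQ) or a union of CQs (UCQ). Both may use relations that are not allowed in the data.

Without ontologies, the limits of efficient evaluation are given by Grohe's theorem \cite{Grohe}. Unless FPT $=$ W[1], a recursively enumerable class of Boolean CQs over relations of bounded arity is tractable exactly if it has bounded tree width up to equivalence. Barcel\'o, Feier, Lutz, and Pieris \cite{BFLP} lifted this to OMQs. For recursively enumerable classes, and assuming FPT $\neq$ W[1], they showed that equivalence to OMQs of bounded tree width characterizes
\begin{enumerate}
\item fixed-parameter tractability in $(\ELHI,\text{UCQ})$, over arbitrary schemas;
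\item \textsc{PTime} combined complexity in $(\ELH,\text{UCQ})$, over the full schema.
\end{enumerate}
Our contribution is a simpler proof of Point~1 (Sections~\ref{sec:tree} and~\ref{sec:fpt}). We also derive Point~2 (Section~\ref{sec:ptime}).

The hard part is the lower bound. Over a restricted schema, a CQ need not be a legal database, so there is no obvious structure to which Grohe's reduction can be applied. In \cite{BFLP}, such a structure is obtained by refining a database until the contractions of the query that admit only injective matches have stabilized. The result is pruned and padded with truncated unravelings. Finding it effectively takes tree automata and monadic second-order logic, and further arguments deal with disconnected queries, answer variables, and unions. The result was extended to guarded existential rules in \cite{BDFLP}. Closest to our work is the modular proof of Feier \cite{Feier}, which reduces from constraint satisfaction problems and uses Grohe's theorem as a black box. Her setting, guarded rules of unbounded arity, is more general than ours. Her proof retains the analysis of injective matches, in the form of query-initial databases, and combines it with a rewriting into guarded Datalog, guarded unravelings, and minimal diversifications.

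We never refine the database. We fix any database $\D$ on which the OMQ differs from its approximation of tree width $k$, and use the constants of $\D$ as colors. Every colored graph yields a finite database, and we call the graph \emph{good} if the OMQ holds there. Goodness is preserved by homomorphisms, minimal good graphs have no more vertices than the query has variables, and all good graphs have tree width above $k$. Now let $H$ be a \emph{largest minimal} good graph. By counting vertices, a graph that maps to $H$ is good exactly if the map has a right inverse. This is the condition into which Grohe's reduction translates the clique problem. Moreover, $H$ is found by evaluating the OMQ on finitely many finite databases, so no other decision procedure is needed.

Several ingredients are borrowed. Approximation by contractions, and padding a minimal structure with tree-like pieces, come from \cite{BFLP}. Separating the ontology from the clique reduction follows \cite{Feier}, and $H$ plays the role of an irredundant disjunct of a UCQ, cf.\ \cite{Chen}. Replacing unravelings by finite covers of large girth is a technique from finite model theory \cite{Otto}, based on a construction of Biggs \cite{Biggs}. The clique reduction is Grohe's, in the square grid form of \cite{CM}. Our algorithms modify the data depending on the query, as in \cite{BOSX}. No result of \cite{BFLP,BDFLP,Feier,Grohe} is used without proof.

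\section{Preliminaries}

\subsection{Databases and Queries}

\textbf{\emph{Databases.}} An \emph{interpretation} $\I$ is a non-empty set of facts $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. Its set of elements is $\dom(\I)$. A \emph{database} is a finite interpretation, and its elements are called constants. A \emph{role} is a role name $r$ or its inverse $r^-$, where $r^-(a,b)$ stands for $r(b,a)$. A \emph{schema} $\Sbf$ is an effectively given set of names, and an $\Sbf$-database uses only these. The \emph{full} schema contains all names. Homomorphisms are maps that preserve facts.

\smallskip
\textbf{\emph{Queries.}} A CQ $p(\xbf)$ is a conjunction of atoms $A(y)$ and $r(y,z)$ in which all variables except the answer variables $\xbf$ are existentially quantified. Its atoms form a database $\D_p$. A \emph{match} of $p(\abf)$ in $\I$ is a homomorphism $\D_p\to\I$ that sends $\xbf$ to $\abf$. The tuple $\abf$ may be empty or have repetitions. A UCQ $q(\xbf)$ is a disjunction of CQs, and a match of $q(\abf)$ is a match of one of them. A \emph{contraction} of a CQ arises by identifying quantified variables with each other or with answer variables.

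\smallskip
\textbf{\emph{Tree Width.}} Graphs are simple and may be empty, and subgraphs need not be induced. The \emph{Gaifman graph} of $\I$ joins distinct elements that share a fact. Let $G_p$ be the Gaifman graph of $\D_p$ restricted to the quantified variables. For $k\geq1$, a UCQ$_k$ is a union of CQs $p$ such that $G_p$ has tree width at most $k$. For fixed $k$, these queries can be evaluated over databases in polynomial time \cite{DKV}.

Taking minors does not increase tree width, and the tree width of a graph is the maximum over its blocks. By the Excluded Grid Theorem \cite{RS}, for every $m$ there is a $k$ such that all graphs of tree width above $k$ have the $m\times m$-grid as a minor.

\subsection{Description Logics and Ontology-Mediated Queries}

\textbf{\emph{Ontologies.}} Concepts are built from concept names and $\top$ using $C\sqcap C'$ and $\exists r.C$, with $r$ a role. The extension $C^\I\subseteq\dom(\I)$ is defined as usual. An \emph{$\ELHI$-ontology} $\Omc$ is a finite set of inclusions $C\sqsubseteq C'$, $C\sqsubseteq\bot$, and $r\sqsubseteq s$. In an \emph{$\ELH$-ontology}, the only use of inverse roles is in left-hand sides of the form $\exists r^-.\top$. A \emph{model} of $\D$ and $\Omc$ is an interpretation that contains $\D$ and satisfies all inclusions. If there is one, $\D$ is \emph{consistent} with $\Omc$.

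\smallskip
\textbf{\emph{OMQs.}} An OMQ from $(\mathcal L,\text{UCQ})$ is a triple $Q=(\Omc,\Sbf,q)$ of an $\mathcal L$-ontology, a schema, and a UCQ. By default, $\mathcal L=\ELHI$. For an $\Sbf$-database $\D$ and a tuple $\abf$ over $\dom(\D)$, we write $\D\models Q(\abf)$ if $q(\abf)$ has a match in every model of $\D$ and $\Omc$. Two OMQs with schema $\Sbf$ are \emph{equivalent} if they agree on all such $\D$ and $\abf$.

\smallskip
\textbf{\emph{The Chase.}} Treat $\bot$ as a concept name, and view each concept as a tree-shaped set of facts. One \emph{round} extends $\I$ as follows:
\begin{itemize}
\item for all $r\sqsubseteq s\in\Omc$ and $r(d,e)\in\I$, add $s(d,e)$;
\item for all $C\sqsubseteq C'\in\Omc$ and $e\in C^\I$, attach the tree $C'$ at $e$.
\end{itemize}
A non-root node of the attached tree is named $e\sigma$, where the letter $\sigma$ specifies the inclusion and the node. The \emph{chase} $\ch_\Omc(\D)$, or just $\ch(\D)$, is the union of all rounds starting from $\D$. Its elements are words $cw$ with $c\in\dom(\D)$. We call $c$ the \emph{root} of $cw$, and call $cw$ \emph{fresh} if $w$ is non-empty. The Gaifman graph of $\ch(\D)$ is that of $\D$ with a tree attached at each constant. All of this also makes sense for infinite $\D$.

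The following properties are standard. The chase satisfies all inclusions, and it maps to every interpretation containing $\D$ that does so, by a homomorphism that fixes $\dom(\D)$. Hence:
\begin{itemize}
\item[(C1)] $\D$ is inconsistent iff $\ch(\D)$ contains a $\bot$-fact, and $\D\models Q(\abf)$ iff $\ch(\D)$ contains a $\bot$-fact or a match of $q(\abf)$;
\item[(C2)] if $\D\models Q(\abf)$ and $g:\D\to\D'$ is a homomorphism, then $\D'\models Q(g(\abf))$.
\end{itemize}
CQ answering under $\ELHI$-ontologies is in \textsc{ExpTime} in combined complexity, as shown in \cite{EGOS} for the larger DL Horn-$\mathcal{SHIQ}$. In particular, $\D\models Q(\abf)$ is decidable.

\subsection{Parameterized Complexity}

For a class $\Qbf$ of OMQs, \textsc{Evaluation}$(\Qbf)$ asks whether $\D\models Q(\abf)$, given $Q\in\Qbf$, $\D$, and $\abf$. With parameter $|Q|$, it is called p-\textsc{Evaluation}$(\Qbf)$. This problem is in FPT if it can be solved in time $g(|Q|)\cdot|\D|^{O(1)}$ for a computable $g$. Hardness refers to many-one fpt-reductions with computable bounds. The problem p-\textsc{Clique}, whether a graph has an $m$-clique with parameter $m$, is W[1]-hard \cite{DF}.

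\section{Colored Graphs and Semantic Tree-likeness}
\label{sec:tree}

An OMQ $Q=(\Omc,\Sbf,q)$ is \emph{UCQ$_k$-equivalent} if it is equivalent to some $(\Omc',\Sbf,q')$ with $q'$ a UCQ$_k$. Its \emph{UCQ$_k$-approximation} is $Q_k=(\Omc,\Sbf,q_k)$, where $q_k$ is the union of all contractions $p$ of CQs in $q$ such that $G_p$ has tree width at most $k$. Every answer to $Q_k$ is an answer to $Q$.

Throughout this section, fix $Q$, an $\Sbf$-database $\D$, and a tuple $\abf$ with $\D\models Q(\abf)$. Let $n$ be the largest number of variables of a CQ in $q$.

\subsection{From Graphs to Databases}

The \emph{colors} are the constants of $\D$ that are not in $\abf$. A \emph{colored graph} is a graph $G$, disjoint from $\abf$, with a map $\pi$ from vertices to colors such that adjacent vertices have different colors. Homomorphisms of colored graphs preserve edges and colors. Extend $\pi$ by the identity on $\abf$. Call $u,v\in V(G)\cup\abf$ \emph{linked} if they are equal, or adjacent, or one of them is in $\abf$. Note that linked elements with the same image under $\pi$ are equal.

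For an interpretation $\I\subseteq\ch(\D)$, define its \emph{pullback}
\begin{align*}
\I[G]={}&\{A(uw)\mid A(\pi(u)w)\in\I\}\ \cup\\
&\{r(uw,vw')\mid r(\pi(u)w,\pi(v)w')\in\I,\ u,v\text{ linked}\},
\end{align*}
where $u,v$ range over $V(G)\cup\abf$. Setting $\pi(uw)=\pi(u)w$ gives a homomorphism $\pi:\I[G]\to\I$. In particular, $\D[G]$ copies the facts of $\D$ along the edges of $G$, and it uses only names from $\Sbf$.

A colored graph is \emph{rich} if all colors occur in it and every vertex has a neighbor of every color other than its own. In a rich graph, every $u\in V(G)\cup\abf$ is linked to a $\pi$-preimage of every constant of $\D$.

\begin{lemma}\label{lem:commute}
For every $\ELHI$-ontology and every finite or infinite rich $G$, we have $\ch(\D[G])=\ch(\D)[G]$.
\end{lemma}

\begin{proof}
Pullback commutes with unions, so it suffices to show that it commutes with one round. Let $\I$ be a stage of the chase of $\D$, and let $e=uw$ with $\pi(e)\in\dom(\I)$. By richness, every fact $r(\pi(e),d)\in\I$, with $r$ a role, is the image of a fact $r(e,e')\in\I[G]$. Unary facts lift as well. Thus $e\in\dom(\I[G])$, and induction on $C$ gives
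\[
e\in C^{\I[G]}\quad\text{iff}\quad\pi(e)\in C^\I .
\]
So a round attaches a tree at $uw$ in $\I[G]$ iff it attaches that tree at $\pi(u)w$ in $\I$. The pullback of a tree attached at $cw$ consists precisely of its copies at the elements $uw$ with $\pi(u)=c$, because distinct such $u$ are not linked. Role inclusions commute with pullback because being linked is symmetric.
\end{proof}

We want to make a graph rich without creating cycles that a query with $n$ variables could detect. The next lemma, which uses Biggs' construction, provides the padding.

\begin{lemma}\label{lem:girth}
One can compute a finite rich graph $N$ that has no cycle of length at most $n$.
\end{lemma}

\begin{proof}
A \emph{label} is a set of two colors. Let $W$ be the set of sequences of at most $n$ labels in which consecutive labels differ. For a label $\tau$, let $\iota_\tau$ be the involution of $W$ that swaps $\alpha$ and $\alpha\tau$ whenever both are in $W$, and fixes all other sequences. The vertices of $N$ are the pairs $(c,g)$ of a color $c$ and a permutation $g$ of $W$. Such a vertex has color $c$. For every color $c'\neq c$, it is joined to $(c',\iota_{\{c,c'\}}\circ g)$ by an edge labeled $\{c,c'\}$. So $N$ is rich.

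Suppose that a cycle has labels $\tau_1,\dots,\tau_\ell$ with $\ell\leq n$. Consecutive labels differ, since the edges at a vertex have distinct labels. Hence $\iota_{\tau_\ell}\circ\dots\circ\iota_{\tau_1}$ sends the empty sequence to $\tau_1\cdots\tau_\ell$. But this permutation is the identity because the cycle is closed, a contradiction.
\end{proof}

Designate one vertex of each color in $N$. For a finite colored graph $G$, form $G^+$ by attaching to every vertex $v$ its own copy $N_v$ of $N$, identifying $v$ with the designated vertex of color $\pi(v)$. Also add one disjoint copy of $N$, in case $G$ is empty. Then $G^+$ is rich, and each of its cycles of length at most $n$ lies in $G$. We say that
\[
G\text{ is \emph{good}}\quad\text{if}\quad \D[G^+]\models Q(\abf).
\]
This is decidable, since $\D[G^+]$ is a finite $\Sbf$-database.

\begin{lemma}\label{lem:good}
\leavevmode
\begin{enumerate}
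\item Good graphs exist. If $G$ is good and has a homomorphism to a finite colored graph $G'$, then $G'$ is good.
\item Every good graph has a good subgraph with at most $n$ vertices.
\item If some good graph has tree width at most $k$, where $k\geq1$, then $\D\models Q_k(\abf)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:commute} and (C1). If $\D$ is inconsistent, then all finite colored graphs are good and $\D\models Q_k(\abf)$, so there is nothing to show. Otherwise, $G$ is good iff for some CQ $p$ in $q$ there is a match $h$ of $p(\abf)$ in $\ch(\D[G^+])=\ch(\D)[G^+]$.

(1) The complete graph $K$ on the colors is good, as $\D=\D[K]\subseteq\D[K^+]$. A homomorphism $G\to G'$ extends to $G^+\to G'^+$, and thus to a homomorphism $\D[G^+]\to\D[G'^+]$ that fixes $\abf$. Now apply (C2).

(2) Let $G_0\subseteq G$ be induced by the at most $n$ vertices $v$ such that $N_v$ contains the root of an element in the range of $h$. Then $G_0^+$ is an induced subgraph of $G^+$ that contains all such roots outside $\abf$. So $h$ is a match in $\ch(\D)[G_0^+]$.

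(3) Let $G$ be good and of tree width at most $k$. Replace each quantified variable of $p$ that $h$ sends into $\abf$ with an answer variable that has the same image. Identify the other quantified variables whenever they have the same image. For the resulting contraction $p'$, the map $\pi\circ h$ is a match of $p'(\abf)$ in $\ch(\D)$.

It remains to show that $p'$ is in $q_k$. The map $h$ embeds $G_{p'}$ into the Gaifman graph of $\ch(\D[G^+])$, avoiding $\abf$. The image of a cycle contains no fresh element, because the chase only attaches trees. It is therefore a cycle of $G^+$ of length at most $n$, and lies in $G$. Thus every block of $G_{p'}$ is a vertex or an edge, or it embeds into $G$. So $G_{p'}$ has tree width at most $k$.
\end{proof}

\subsection{A Characterization of Semantic Tree-likeness}

This subsection is needed only for the upper bounds.

\begin{lemma}\label{lem:minor}
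If $Q$ is UCQ$_k$-equivalent, then there is a finite colored graph $F$ of tree width at most $k$ with the following property. For every finite or infinite rich $G\supseteq F$, some database $\B\subseteq\D[G]$ satisfies $\B\models Q(\abf)$.
\end{lemma}

\begin{proof}
Let $Q'=(\Omc',\Sbf,q')$ be equivalent to $Q$, with $q'$ a UCQ$_k$. Then $\D\models Q'(\abf)$. If $\ch_{\Omc'}(\D)$ contains a $\bot$-fact, then so does $\ch_{\Omc'}(\D)[G]$ for every rich $G$, and we let $F$ be empty.

Otherwise, take a match $h$ of $p(\abf)$ in $\ch_{\Omc'}(\D)$, with $p$ a CQ in $q'$. Label each variable $y$ with the root of $h(y)$. In $G_p$, delete the variables whose label is in $\abf$, and contract all edges whose ends have the same label. The result $F$ is a colored graph. It is a minor of $G_p$, so its tree width is at most $k$. If $h(y)=cw$, put $h'(y)=uw$, where $u=c$ if $c\in\abf$, and $u$ is the vertex of $F$ containing $y$ otherwise. Variables that share an atom receive linked roots. So $h'$ is a match of $p(\abf)$ in $\ch_{\Omc'}(\D)[G]$ for every $G\supseteq F$.

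In both cases, Lemma~\ref{lem:commute} gives a $\bot$-fact or a match of $q'(\abf)$ in $\ch_{\Omc'}(\D[G])$. It is derived from a finite $\B\subseteq\D[G]$, which we may take to mention all of $\abf$. Then $\B\models Q'(\abf)$, and thus $\B\models Q(\abf)$.
\end{proof}

We recover the following result of \cite{BFLP}.

\begin{corollary}\label{cor:approx}
An OMQ $Q$ is UCQ$_k$-equivalent iff it is equivalent to $Q_k$.
\end{corollary}

\begin{proof}
For the non-trivial direction, let $\D\models Q(\abf)$. Taking $G=F^+$ in Lemma~\ref{lem:minor} shows that $F$ is good. By Lemma~\ref{lem:good}(3), $\D\models Q_k(\abf)$.
\end{proof}

\section{Fixed-Parameter Tractability}
\label{sec:fpt}

We now prove the main theorem of \cite{BFLP}.

\begin{theorem}\label{thm:main}
Let $\Qbf\subseteq(\ELHI,\mathrm{UCQ})$ be recursively enumerable.
\begin{enumerate}
\item If, for some $k\geq1$, all OMQs in $\Qbf$ are UCQ$_k$-equivalent, then \textup{p-\textsc{Evaluation}}$(\Qbf)$ can be solved in time $2^{\mathrm{poly}(|Q|)}\cdot|\D|^{O(1)}$.
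\item Otherwise, \textup{p-\textsc{Evaluation}}$(\Qbf)$ is \textup{W[1]}-hard.
\end{enumerate}
Hence, unless $\mathrm{FPT}=\mathrm{W}[1]$, the problem is in \textup{FPT} exactly in the first case.
\end{theorem}

\subsection{The Upper Bound}

By Corollary~\ref{cor:approx}, it suffices to evaluate $Q_k$. Using new concept names, we put $\Omc$ in polynomial time into the usual \emph{normal form} \cite{BHLS}, which affects neither consistency nor answers. Each concept inclusion then has one of the forms
\[
A_1\sqcap A_2\sqsubseteq B,\quad A\sqsubseteq\bot,\quad A\sqsubseteq\exists r.B,\quad \exists r.A\sqsubseteq B,
\]
where $A,A_1,A_2,B$ are concept names or $\top$. A \emph{type} $t$ is a set of concept names of $\Omc$, possibly including $\bot$. The type of an element consists of those that hold at it. Let $\T_t$ be the chase of a single constant $o$ of type $t$.

A \emph{piece} of $\T_t$ is a database with constants among $o,1,\dots,n$ that maps to $\T_t$ by a homomorphism fixing $o$. There are $2^{\mathrm{poly}(|Q|)}$ types and candidate pieces, and testing a candidate is an instance of CQ answering of size $\mathrm{poly}(|Q|)$. By \cite{EGOS}, we can list all pieces of all $\T_t$ in time $2^{\mathrm{poly}(|Q|)}$.

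Saturate $\D$ under the role inclusions, the inclusions $\exists r.A\sqsubseteq B$, and the following rule: if $c$ has type $t$ and $\{A(o)\}$ is a piece of $\T_t$, add $A(c)$. After polynomially many steps, this yields a database $\D'\subseteq\ch(\D)$. Let $\M$ be $\D'$ with a copy of $\T_t$ attached at every constant, $t$ being its type. Then $\M$ maps to $\ch(\D)$, fixing $\dom(\D)$. By saturation, attaching the copies changes no type. So $\M$ satisfies all inclusions, since each premise concerns a single element or a single binary fact. Hence $\ch(\D)$ also maps to $\M$, fixing $\dom(\D)$.

Finally, let $\D^*$ be $\D'$ with copies of all pieces of $\T_t$ added for every constant $c$ of type $t$, identifying $o$ with $c$. Then $\D^*$ maps to $\M$, fixing $\dom(\D)$. Conversely, a set of facts of $\M$ on at most $n$ elements meets each attached $\T_t$ in a piece, if at all, so it has a copy in $\D^*$ with the same constants from $\D$. By (C1), $\D\models Q_k(\abf)$ iff $\D^*$ contains a $\bot$-fact or a match of $q_k(\abf)$. The size of $\D^*$ is $2^{\mathrm{poly}(|Q|)}\cdot|\D|$, and $q_k$ is a UCQ$_k$ with at most $|q|\cdot n^n$ disjuncts. This proves Point~1.

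\subsection{The Choice of the Pattern}

Consider again any $Q,\D,\abf$ with $\D\models Q(\abf)$. A good graph is \emph{minimal} if none of its proper subgraphs is good. By Lemma~\ref{lem:good}, minimal good graphs exist and have at most $n$ vertices. A \emph{pattern} for $(Q,\D,\abf)$ is a minimal good graph with the \emph{largest} number of vertices. We can compute one by testing all colored graphs with at most $n$ vertices.

A \emph{section} of a homomorphism $f:G\to H$ is a homomorphism $s:H\to G$ such that $f\circ s$ is the identity.

\begin{lemma}\label{lem:pattern}
Let $H$ be a pattern and $f:G\to H$ a homomorphism of finite colored graphs. Then $G$ is good iff $f$ has a section.
\end{lemma}

\begin{proof}
If there is a section, then $G$ is good by Lemma~\ref{lem:good}(1). Conversely, let $H'$ be a minimal good subgraph of $G$. Its image $f(H')$ is a good subgraph of $H$, and hence all of $H$. So $f$ maps $H'$ onto the vertices and onto the edges of $H$. But $H'$ has no more vertices than $H$. Therefore $f$ restricts to an isomorphism $H'\to H$, whose inverse is a section.
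\end{proof}

\subsection{The Reduction and Its Correctness}

To prove Point~2, assume that for every $k$ some OMQ in $\Qbf$ is not UCQ$_k$-equivalent. Let $(X,m)$ be an instance of p-\textsc{Clique}.

\smallskip
\textbf{\emph{Finding a Pattern.}} Enumerate the triples $(Q,\D,\abf)$ with $Q\in\Qbf$ and $\D\models Q(\abf)$, and compute a pattern $H$ for each. Stop as soon as $H$ has the $m\times m$-grid as a minor.

This search terminates. Indeed, let $k\geq1$ be the bound for $m$ from the Excluded Grid Theorem. Some $Q\in\Qbf$ is not equivalent to $Q_k$, so there are $\D$ and $\abf$ with $\D\models Q(\abf)$ and $\D\not\models Q_k(\abf)$. By Lemma~\ref{lem:good}(3), every pattern for this triple has tree width above $k$. The search does not look at $X$, so its running time is a computable function of $m$.

\smallskip
\textbf{\emph{Encoding the Clique.}} Let $M_{ij}\subseteq V(H)$, for $1\leq i,j\leq m$, be the branch sets of the grid minor. They are non-empty and pairwise disjoint, and each \emph{row} $\bigcup_jM_{ij}$ and each \emph{column} $\bigcup_iM_{ij}$ is connected in $H$. Define a graph $G$ with the following vertices:
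\begin{itemize}
\item for $v\in M_{ii}$, all $(v,x,x)$ with $x\in V(X)$;
\item for $v\in M_{ij}$ with $i\neq j$, all $(v,x,y)$ with $\{x,y\}\in E(X)$;
\item for every other $v\in V(H)$, the vertex $v$ itself.
\end{itemize}
Let $f$ send each of these to $v$. Join two vertices of $G$ if their images are adjacent in $H$, unless the images lie in one row and the second components differ, or they lie in one column and the third components differ. Give each vertex the color of its image. Then $f:G\to H$ is a homomorphism of colored graphs.

The reduction outputs $(Q,\D[G^+],\abf)$. Since $Q$, $\D$, $\abf$, $N$, and $H$ are computed from $m$ alone, it runs in time $g(m)\cdot|X|^{O(1)}$ and satisfies $|Q|\leq g(m)$, for a computable $g$.

\smallskip
\textbf{\emph{Correctness.}} By Lemma~\ref{lem:pattern}, $\D[G^+]\models Q(\abf)$ iff $f$ has a section. A clique $x_1,\dots,x_m$ of $X$ gives the section that sends $v\in M_{ij}$ to $(v,x_i,x_j)$ and fixes all other vertices.

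Conversely, let $s$ be a section. By connectedness, the second component of $s(v)$ has a constant value $x_i$ on row $i$, and the third has a constant value $y_j$ on column $j$. Looking at $M_{ii}$ gives $x_i=y_i$. Looking at $M_{ij}$ then gives $\{x_i,x_j\}\in E(X)$ for all $i\neq j$. So $X$ has an $m$-clique, and Theorem~\ref{thm:main} is proved. \qed

\section{PTime Combined Complexity}
\label{sec:ptime}

For completeness, we derive the second characterization of \cite{BFLP}. By Corollary~\ref{cor:approx}, it makes no difference whether the ontology that witnesses UCQ$_k$-equivalence is required to be in $\ELH$.

\begin{theorem}\label{thm:ptime}
Let $\Qbf\subseteq(\ELH,\mathrm{UCQ})$ be a recursively enumerable class of OMQs with the full schema. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the following are equivalent:
\begin{enumerate}
\item \textup{\textsc{Evaluation}}$(\Qbf)$ is in \textup{\textsc{PTime}};
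\item \textup{p-\textsc{Evaluation}}$(\Qbf)$ is in \textup{FPT};
\item for some $k\geq1$, all OMQs in $\Qbf$ are UCQ$_k$-equivalent.
\end{enumerate}
\end{theorem}

In view of Theorem~\ref{thm:main}, only `$3\Rightarrow1$' needs proof. We replace the chase with a database of polynomial size, following \cite{BOSX}, and then play the ordinary pebble game. In \cite{BFLP}, a specially adapted game is used instead.

\subsection{A Small Substitute for the Chase}

Let $\Omc$ be an $\ELH$-ontology in normal form. In this subsection, $r$ and $s$ are role names. All binary facts of $\ch(\D)$ that involve a fresh element lead from a parent $e$ to a child $e\sigma$. These facts, and the subtree at $e\sigma$, depend only on $\sigma$. Running the chase with a single element for each letter $\sigma$ thus gives, in polynomial time, a finite structure whose unfolding is $\ch(\D)$. This is the canonical model of \cite{LTW}. From it, we read off consistency and the facts of $\ch(\D)$ over $\dom(\D)$.

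A \emph{ditree} is a set of atoms that forms a tree directed away from its root, with parallel edges allowed. Whether a ditree maps to $\ch(\D)$, with or without a prescribed constant as the image of the root, can be checked bottom-up on the canonical model in polynomial time.

\begin{lemma}\label{lem:small}
Given such an $\Omc$, a UCQ $q$, and $\D$, one can compute in polynomial time a database $\D^*\supseteq\D$ that maps to $\ch(\D)$, fixing $\dom(\D)$, and that has a match of $q(\abf)$ whenever $\ch(\D)$ has one.
\end{lemma}

\begin{proof}
For each CQ $p$ in $q$ and each quantified variable $y$ of $p$, take a copy of $p$, mark $y$, and apply these rules exhaustively:
\begin{itemize}
\item if $u$ is marked and $r(u,v)$ is an atom, mark $v$;
\item if $v$ is marked and $r(u,v)$, $s(u',v)$ are atoms, identify $u$ and $u'$, keeping any mark.
\end{itemize}
Let $p_y$ be the set of resulting atoms that contain a marked variable. Start $\D^*$ with the facts of $\ch(\D)$ over $\dom(\D)$. For every $p_y$ that is a ditree and maps to $\ch(\D)$, add a disjoint copy. Also attach a copy at each constant of $\D$ to which such a homomorphism can send the root. Clearly, $\D^*$ maps to $\ch(\D)$ as required.

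Let $h$ be a match of $p(\abf)$ in $\ch(\D)$. Let $K$ be a connected component of the subgraph of $G_p$ induced by the variables with fresh image. Choose $y\in K$ with $h(y)$ of least depth. By induction on the construction of $p_y$, identified variables have the same image, and marked variables are sent into the subtree at $h(y)$. Moreover, each marked variable is reachable from $y$ along a directed path of marked variables, and in the end it has at most one predecessor. The predecessor $z$ of $y$, if there is one, is sent to the parent of $h(y)$, so it is unmarked. Hence $p_y$ is a ditree with root $z$, or with root $y$ if $z$ does not exist. All its variables other than $z$ are marked, and $h$ maps it to $\ch(\D)$.

By the choice of $y$, no variable of $K$ has been identified with $z$. As $K$ is connected, all its variables are marked. A neighbor of $K$ outside $K$ is sent to a constant, so it is unmarked and has become $z$. Map $K$ to the copy of $p_y$ attached at $h(z)$ if there is such a neighbor, and to the disjoint copy otherwise. Doing this for every $K$, and keeping $h$ elsewhere, gives a match of $p(\abf)$ in $\D^*$.
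\end{proof}

\subsection{Existential Pebble Games}

For fixed $k$, one can decide in polynomial time whether Duplicator wins the existential $(k+1)$-pebble game on databases $\D_1,\D_2$. She wins iff every database of tree width at most $k$ that maps to $\D_1$ also maps to $\D_2$ \cite{DKV}.

Given $Q=(\Omc,\Sbf,q)\in\Qbf$, $\D$, and $\abf$, normalize $\Omc$ and accept if $\D$ is inconsistent. Otherwise compute $\D^*$, and accept iff some CQ $p(\xbf)$ in $q$ passes the following test.
\begin{enumerate}
\item Check that the atoms over $\xbf$ hold for $\abf$ in $\D^*$, and drop them.
\item Replace each atom $r(x_i,y)$, with $r$ a role and $y$ quantified, by a new unary atom $P_{r,i}(y)$. Let $P_{r,i}$ hold in $\D^*$ at the $r$-successors of $a_i$.
\item Check that Duplicator wins on the resulting pair.
\end{enumerate}
If $\D\models Q(\abf)$, then $q(\abf)$ has a match in $\D^*$ by Lemma~\ref{lem:small}, so some $p$ passes.

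Conversely, let $p$ pass. Since the schema is full, $\D_p$ is a legal database, and $\D_p\models Q(\xbf)$. Apply Lemma~\ref{lem:minor} to $(Q,\D_p,\xbf)$ to obtain $F$. Extend $F$ to a rich graph $G$ by adding an isolated vertex of each color, and then giving every vertex new neighbors of all other colors, ad infinitum. This only adds trees, so all finite subgraphs of $G$ have tree width at most $k$. The lemma yields a database $\B\subseteq\D_p[G]$ with $\B\models Q(\xbf)$.

Outside $\xbf$, the database $\B$ has tree width at most $k$. Also, $\pi$ maps $\B$ to $\D_p$, fixing $\xbf$ and sending all other constants to quantified variables. As $p$ passes the test, $\B$ maps to $\D^*$, and thus to $\ch(\D)$, with $\xbf$ sent to $\abf$. Since $\ch(\D)$ is a model of $\Omc$ and of the image of $\B$, it has a match of $q(\abf)$ by (C2). So $\D\models Q(\abf)$, which proves Theorem~\ref{thm:ptime}. \qed

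\section{Conclusion}

The lower bound uses little about $\ELHI$: evaluation is decidable, and the chase attaches trees and commutes with pullback along rich graphs. We have not revisited the results of \cite{BFLP} on the complexity of deciding UCQ$_k$-equivalence or on functional roles, nor their question whether Theorem~\ref{thm:ptime} holds for arbitrary schemas. Our argument relies on relations having arity at most two. It would be interesting to know whether locally acyclic covers of hypergraphs simplify the proofs for guarded rules \cite{BDFLP,Feier} in the same way.

\end{document}
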